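# Auditing Arms and Knapsacks: Logarithmic Regret for Bandits with Knapsacks under Corrupted and Dependent Outcomes

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing logarithmic regret bounds for the general bandits with knapsacks (BwK) problem require each arm's mean outcome to stay fixed. We remove this requirement. Rewards and consumptions may be seasonal or driven by a hidden Markov chain, and an adaptive adversary may also corrupt them by an unknown total amount $C$. One algorithm, using $O(\log^2T)$ batches, has regret $O(\log T+C)$ whenever the underlying linear program has a unique non-degenerate solution, and $\tilde O(\sqrt T)+O(C)$ on every instance. For i.i.d. outcomes it sharpens the bound of Li, Sun and Ye (2021). The dependence on their gap drops from inverse quadratic to inverse linear, the dependence on the number of knapsacks becomes logarithmic, and their two other condition numbers disappear. Lower bounds show that the dependence on the gap and on $C$ cannot be improved.

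## 1 Introduction

In the multi-armed bandit (MAB) problem, a learner repeatedly selects one of $m$ arms and sees only that arm's reward. Bandits with knapsacks (Badanidiyuru et al., 2013) adds $d$ resources that the plays consume, as inventory is consumed in pricing and budget in advertising. The worst-case regret over $T$ rounds is of order $\sqrt T$ (Badanidiyuru et al., 2013; Agrawal and Devanur, 2014).

Logarithmic regret is possible when the underlying linear program (LP) is non-degenerate. Flajolet and Jaillet (2015) prove this with a constant exponential in the problem size, and Sankararaman and Slivkins (2021) treat one resource and one optimal arm. Li, Sun and Ye (2021), henceforth LSY, give a polynomial bound for the general problem without prior knowledge. Kumar and Kleinberg (2022) extend it to replenishable resources.

All these results need fixed means. For example, the LSY algorithm selects its arms once, after $O(\log T)$ rounds. An adversary who imitates another instance during those rounds can remove an optimal arm permanently. We show that logarithmic regret survives such corruption, and also survives fluctuations of constant size that last for the whole horizon. We know of no earlier logarithmic bound for general BwK in either setting.

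We keep LSY's division into a phase that identifies a basis and a phase that exhausts the resources, but make the second phase revocable. It audits its model at random rounds, less often after a passed audit and more often after a failed one. About $\log T$ audits are needed, so making each reliable with probability $1-1/T$ would cost $\log^2T$. Our audits instead have an error probability independent of $T$, and the schedule corrects their mistakes.

**Other related literature:** Immorlica et al. (2019), Castiglioni et al. (2022) and Fikioris and Tardos (2023) obtain competitive ratios for adversarial or approximately stationary BwK. Liu et al. (2022) bound the regret of non-stationary BwK by $\sqrt T$ plus variation terms. Balseiro et al. (2023) obtain $\sqrt T$-type bounds for corrupted, ergodic and periodic inputs that are observed before each decision. Wang et al. (2026) study corruption in sparse linear contextual BwK. Ben Yahmed (2026) obtains logarithmic regret under soft constraints, with $\tilde O(\sqrt T)$ violation. For MAB, logarithmic regret under corruption is known (Zimmert and Seldin, 2021).

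Several of our ingredients are borrowed:

- Diluting corruption by random subsampling is due to Lykouris et al. (2018), and estimating from the last epoch alone to Gupta et al. (2019).
- Our exploration design adapts those of Agarwal et al. (2014) and Agrawal et al. (2016).
- Backtracking on unreliable tests goes back to Feige et al. (1994). Commitment with continued testing appears in Wei et al. (2022) and Kalupahana et al. (2026).
- Steering through the LP's right-hand side follows Flajolet and Jaillet (2015) and Kumar and Kleinberg (2022).

## 2 Model and Setup

There are $m\ge2$ arms, $T\ge2$ rounds and $d\ge1$ resources other than time. Each resource has budget $B\in[1,T]$, and $b=B/T$. A play produces a vector in $[0,1]^{d+1}$, whose coordinate $0$ is the reward and whose other coordinates are the consumptions. Arm $m$ is idle and always produces zero. The learner collects the rewards of all rounds before the first one in which a budget is exceeded. For the analysis, play continues until $T$.

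Let $X_t$ be the outcome of round $t$ **divided by $b$**. For vectors and matrices, the subscripts $0$ and $+$ select the reward row and the resource rows, and $\|\cdot\|$ is the largest absolute entry. The symbol $\lesssim$ hides an absolute constant.

Before each round, the environment chooses an outcome distribution for every arm. It may use the entire past, but not the learner's random draws in that round. Let $\mathcal F_{t-1}$ contain the past and this choice. Let $M_t$ be the $(d+1)\times m$ matrix whose $i$-th column is the conditional mean of $X_t$ under arm $i$. A *model* is a $(d+1)\times m$ matrix with entries in $[0,1/b]$ and zero last column.

**Assumption 1.** There are a model $M$, a number $C\ge0$, an integer $D\ge0$ and $\mathcal F_{t-1}$-measurable matrices $\alpha_t,\xi_t$ such that $M_t=M+(\alpha_t+\xi_t)/b$ and

(a) $\mathbb E\sum_{t\le T}\|\alpha_t\|\le C$;

(b) $\|\xi_t\|\le1$, and $\|\mathbb E[\xi_{t+1}+\dots+\xi_{t'}\mid\mathcal F_t]\|\le D$ for all $0\le t<t'\le T$.

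The learner knows none of $M$, $C$ and $D$. The i.i.d. problem has $C=D=0$. Part (a) allows adaptive corruption. Part (b) holds for means with period $D$. It also holds for means driven by an exogenous hidden Markov chain, with $D$ twice the mixing time. In these two examples $\sum_t\|\xi_t\|$ can be linear in $T$.

A *plan* is a pair $z=(x,s)\in\mathbb R^{m+d}$, where $x$ is a distribution over arms and $s\ge0$ is a vector of slacks. The LP of a model $P$ is

$$V_P=\max\{P_0x:\ z\text{ a plan},\ P_+x+s=\mathbf 1\}.\tag{1}$$

Write $V=V_M\le1/b$. The usual LP benchmark is $\mathrm{OPT}_{\rm LP}=VB$. Let OPT be the value of the optimal dynamic policy in an i.i.d. instance with means $M$, and define

$$\mathrm{Regret}=\mathrm{OPT}-\mathbb E[\text{collected reward}].$$

## 3 Primal-dual Perspective under Perturbation

For a model $P$, fix an optimal dual solution $(\bar y,y)$ of (1), where $\bar y$ prices the constraint $\mathbf 1^\top x=1$. The slacks and the idle arm force $y\ge0$ and $\bar y\ge0$, and $\bar y+\|y\|_1=V_P$. The reduced costs are $\Delta_i=\bar y+y^\top P_{+,i}-P_{0,i}\ge0$. Define the loss, residual and gap of a plan by

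$$\ell_P(z)=\Delta^\top x+y^\top s,\qquad \rho_P(z)=\|P_+x+s-\mathbf 1\|,\qquad g_P(z)=\frac{V_P-P_0x}{1+V_P}+2\rho_P(z).$$

For $v\in\mathbb R^{d+1}$, let $|v|_P=\max\{|v_0|/(1+V_P),\|v_+\|\}$.

**Lemma 1.** We have $\mathrm{OPT}\le\mathrm{OPT}_{\rm LP}+V$. For every model and plan,

$$V_P-P_0x=\ell_P(z)-y^\top(P_+x+s-\mathbf 1),\tag{2}$$

$$P_0x\le V_P(1+\rho_P),\qquad \rho_P\le g_P\le1+2\rho_P,\qquad \ell_P\le(1+V_P)g_P,\qquad |Px|_P\le1+\rho_P.$$

Thus $g_P$ is convex and nonnegative, and it vanishes exactly at the optimal solutions of (1).

### 3.1 A Generic Regret Upper Bound

A *block algorithm* divides the horizon into $J$ blocks. At the start of each block it chooses the length and a plan $(x,s)$, and it draws every arm of the block from $x$. If $z_t$ is the plan of round $t$, the *imbalance* is $Y_t=\sum_{k\le t}(X_{k,+}+s_k-\mathbf 1)$. The following is a block version of LSY's Proposition 1.

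**Proposition 1.** Suppose that each block's length is at most one plus the number of rounds after it. Suppose also that a random variable $\Xi\ge1$ satisfies $\|Y_t\|\le(T-t)/2+\Xi$ at every block end $t$. Then

$$\mathrm{OPT}_{\rm LP}-\mathbb E[\text{reward}]\le b\,\mathbb E\Big[\sum_t\ell_M(z_t)+14V\Xi\Big]+(1+V)(C+2D\,\mathbb EJ)+1.$$

The fluctuation $\xi$ is charged once per block. This is why we change plans rarely.

### 3.2 One Gap for Arms and Knapsacks

For each coordinate $k\in[m+d]$ of a plan, let $\gamma_k(P)=\min\{g_P(z):z_k=0\}$. Let $\gamma(P)$ be the $(d+1)$-th largest of these numbers, and let $S(P)=\{k:\gamma_k(P)>0\}$. Write $\gamma=\gamma(M)$.

This is a version of LSY's gap $\delta$ that is stable under changes of the model. Their $T\delta$ is the smallest drop in $\mathrm{OPT}_{\rm LP}$ caused by either forbidding one optimal arm or charging one unit of reward per left-over unit of one non-binding constraint. They count time as a resource used at rate $b$, whose slack is our idle arm.

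**Proposition 2.**

(a) The coordinates in $S(P)$ have coefficient zero in $\ell_P$. We have $\gamma(P)>0$ exactly when (1) has a unique, non-degenerate optimum, and then $S(P)$ is its basis. Always $\gamma(P)\le1$.

(b) Let $\gamma(P)>0$ and $\|u\|\le\gamma(P)/4$. The solution $z(u)$ of $\mathbf 1^\top x=1$, $P_+x+s=\mathbf 1+u$ supported on $S(P)$ is a plan, and $g_P(z(u))\le3\|u\|$.

(c) If the LP of $M$ has a unique, non-degenerate optimum, then $\gamma\ge\delta/(b(1+V))\ge\delta/2$.

### 3.3 The Error of a Model

A model needs to be accurate only on the plans it regards as good. We measure its error by

$$e(P)=\sup_z\big\{|(M-P)x|_P-g_P(z)/20\big\}\in[0,1/b].$$

**Lemma 2.** On all plans, $g_M\le3g_P+14e(P)$ and $g_P\le3g_M+14e(P)$. Hence the same two inequalities relate $\gamma_k(M)$ to $\gamma_k(P)$, and $\gamma$ to $\gamma(P)$.

### 3.4 Exploration Plans and Estimators

Fix an integer $\beta$ with $2\le\beta\le m$, and set

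$$\theta=10^{-4},\qquad L=\log\big(2\cdot10^4\beta m(d+1)\big),\qquad H=20\lceil\log_\beta T\rceil,\qquad \Lambda=mLH,$$

$$\kappa(\varepsilon)=\theta\min\{1,\varepsilon\},\qquad n(\varepsilon)=\Big\lceil\frac{mL}{b\,\theta\varepsilon\,\kappa(\varepsilon)}\Big\rceil.$$

The *exploration plan* $\omega(P,\varepsilon)$ minimizes $g_P(z)-\frac\varepsilon m\sum_i\log x_i$ over plans. Denote its arm distribution by $w$.

**Lemma 3.** We have $g_P(\omega)\le\varepsilon$, and $\frac\varepsilon m\sum_ix_i/w_i\le\varepsilon+g_P(z)$ for every plan $z$.

Consider a block $I$ of length $\lambda$ in which each round is independently *marked* with probability $q$, and marked rounds draw from $w$. Its estimate is the model

$$Q_{ji}=\min\Big\{\frac1b,\ \frac1{q\lambda w_i}\sum_{t\in I}X_{t,j}\,1\{t\text{ is marked and plays }i\}\Big\}.\tag{3}$$

Let $\bar M_I$ be the average of $M_t$ over $I$. The block is *typical* if

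$$|Q_{ji}-\bar M_{I,ji}|\le\kappa(\varepsilon)\bar M_{I,ji}+\frac{\theta\varepsilon}{mw_i}\quad\text{for all }j,i.$$

**Lemma 4.** Given the past, the block is atypical with probability at most $10^{-4}/\beta$ if $q\lambda=n(\varepsilon)$, and at most $T^{-19}$ if $q\lambda=Hn(\varepsilon)$. If it is typical, then for every model $R$ and plan $z$,

$$|(Q-M)x|_R\le\theta\big(2\varepsilon+g_P(z)+2g_R(z)+e(R)\big)+2\|\bar M_I-M\|.\tag{4}$$

## 4 Two-Phase Algorithm with Audits

The algorithm runs in stages. Stage $r$ uses $\varepsilon_r=2^{-r}/b$ and $N_r=Hn(\varepsilon_r)$.

**Algorithm 1.** Input: $B$, $T$, $\beta$. Set $P^0=0$. For $r=1,2,\dots$:

*Phase I: estimation.*

1. Play a block of length $N_r$ with plan $\omega(P^{r-1},\varepsilon_r)$ and all rounds marked. Let $P=P^r$ be its estimate (3).
2. Set $\zeta=\gamma(P)/4$. If $\zeta<\varepsilon_r$, go to the next stage.

*Phase II: steering and auditing.*

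3. Set $\omega=\omega(P,\zeta)$, $\lambda=N_r$ and $U=0\in\mathbb R^d$.
4. While $\lambda\ge N_r$:
   - If this stage has had fewer than $H$ audits, the block is an audit and $q=n(\zeta)/\lambda$. Otherwise $q=0$.
   - Let $u$ be the projection of $-U/\lambda$ onto $[-\zeta,\zeta]^d$.
   - Play a block of length $\lambda$ with plan $(x,s)=q\omega+(1-q)z(u)$. Marked rounds draw from $\omega$ and the others from $z(u)$.
   - Add the block's imbalance $\sum_t(X_{t,+}+s-\mathbf 1)$ to $U$.
   - An audit with estimate $Q$ *passes* if $|(Q-P)x'|_P\le(\zeta+g_P(z'))/40$ for all plans $z'$. After a passed audit, set $\lambda\leftarrow\beta\lambda$. After any other block, set $\lambda\leftarrow\lceil\lambda/2\rceil$.

*Closing rule.* If the next block of either phase would take more than half of the remaining rounds, finish the horizon instead with blocks that each take half of the remaining rounds, rounded up. These blocks make no estimates. In Phase I they keep the plan of step 1. In Phase II they steer as in step 4, with $q=0$ and their actual lengths.

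Note that $q\le1/H\le1/20$ in Phase II. Computing $\gamma(P)$ takes $m+d$ LPs, an audit takes $2(d+1)$ LPs, and $\omega$ solves one convex program.

All audits of a stage have the same expected number of marked rounds. The adversary cannot foresee which rounds these are, so keeping a wrong model alive requires corruption proportional to the block length. Because blocks shrink gradually, each can cancel the imbalance left by its predecessor.

## 5 Regret Analysis

Let $\eta_r=\max\{\varepsilon_r,\gamma\}$. The nominal cost of stage $r$ is $W_r=N_r\eta_r$. We have $N_{r+1}\le4N_r$, $W_{r+1}\le4W_r$ and $b\eta_r\le1$. Each stage has $O(\log T)$ blocks, and there are $O(\log T)$ stages because $N_r\ge2^r$.

For a block $I$ of stage $r$, with length $\lambda$ and plan $(x,s)$, define its *disturbance* and *noise* by

$$c_I=\lambda\big(\|\bar M_I-M\|-\theta\eta_r\big)^++\frac\lambda b\,1\{I\text{ is an atypical block of step 1}\},$$

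$$\nu_I=\max_{j\ge1}\Big(\Big|\sum_{t\in I}X_{t,j}-\lambda(\bar M_Ix)_j\Big|-\kappa(\varepsilon_r)\lambda(\bar M_Ix)_j\Big)^+.$$

Let $\mathcal C=\sum_Ic_I$ and $\mathcal N=\sum_I\nu_I$. Let $\mathcal W$ be the sum of $W_r$ over the stages that start, and $\pi_r$ the probability that stage $r$ starts. Pathwise sums over $r$ include only stages that start, and quantities from steps that are never executed count as zero.

**Lemma 5.** With $G_r=DL\log T/(b^2\eta_r)$,

$$\mathbb E\mathcal C\lesssim\frac{C+1}b+\sum_r\pi_rG_r,\qquad \mathbb E\mathcal N\lesssim\mathbb E\mathcal W.$$

### 5.1 Analysis of Phase I

Let $e_r=e(P^r)$, and let $I_r$ be the block of step 1. Set $\psi_0=1/b$ and $\psi_r=\psi_{r-1}/8+4c_{I_r}/N_r$. Old disturbances fade faster than the stages grow, which gives the following bounds.

**Proposition 3.** On every sample path, each computed model $P^r$ with $r\ge1$ satisfies

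$$|(P^r-M)x|_{P^r}\le11\theta g_{P^r}(z)+9\theta\eta_r+\psi_r\quad\text{for all plans }z.\tag{5}$$

In particular $e_r\le9\theta\eta_r+\psi_r$. Moreover,

$$\sum_{r\ge1}N_r\psi_r\le W_1+8\mathcal C,\qquad \sum_{r\ge1}N_r(e_{r-1}+e_r)\lesssim\mathcal W+\mathcal C.$$

### 5.2 Analysis of Phase II

Call a Phase II *safe* if $e_r\le\zeta/20$. Set $f_r=0$ if it is safe and $f_r=e_r$ otherwise, and let $T_r$ be its duration. The next proposition shows that unsafe models are soon dropped and that accurate ones are kept, unless the environment pays to prevent it.

**Proposition 4.**

(a) $\mathbb E\sum_rf_rT_r\lesssim\mathbb E\mathcal W+\beta\,\mathbb E\mathcal C$.

(b) If $B\ge\Lambda$ and $\gamma'=\max\{\gamma,\sqrt{\Lambda/B}\}$, then

$$\mathbb E\mathcal W\lesssim\frac\Lambda b\Big(\frac1{\gamma'}+\log\frac2b\Big)+\mathbb E\mathcal C.$$

These quantities control both inputs of Proposition 1.

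**Proposition 5.** Let $\mathcal U=\mathcal W+\mathcal C+\mathcal N+\sum_rf_rT_r$. On every sample path, $\sum_t\ell_M(z_t)\lesssim(1+V)\mathcal U$, and $\|Y_t\|\le(T-t)/2+O(\mathcal U)$ at every block end $t$.

### 5.3 Regret Upper Bound for Algorithm 1

**Proposition 6 (main result).** Let $\Lambda_D=\frac{\beta D}b\log\big(2+\frac{\beta D}b\big)L\log T$. Under Assumption 1, Algorithm 1 uses $O(\log^2T)$ blocks and satisfies

$$\mathrm{Regret}\lesssim\Big(1+\frac{\mathrm{OPT}_{\rm LP}}B\Big)\bigg[(\Lambda+\Lambda_D)\min\Big\{\frac1\gamma,\sqrt{\frac B\Lambda}\Big\}+\Lambda\log\frac2b+\beta C\bigg].$$

Here $1/0=\infty$. The bound also holds with $\mathrm{OPT}_{\rm LP}$ in place of OPT in the regret.

Under LSY's non-degeneracy assumption, with $\beta=2$ and $D=0$, Proposition 2(c) gives

$$\mathrm{Regret}=O\bigg(\frac{m\log(md)\log T}{b}\Big(\frac1\delta+\log\frac2b\Big)+\frac Cb\bigg).\tag{6}$$

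Every fixed $D$ still gives $O(\log T+C)$. With $\beta=m\le T$, the factor $\log(md)$ in (6) becomes $\log(2d)$, and $C$ becomes $mC$.

For comparison, LSY's Proposition 5 requires $C=D=0$ and gives

$$O\bigg(\frac{md\log T}{b^3\delta^2}+\frac{d^4}{b^2\min\{\chi^2,\delta^2\}\min\{1,\sigma^2\}}\bigg).$$

Here $\chi$ is the smallest positive optimal arm frequency, and $\sigma$ is the smallest singular value of the consumption matrix restricted to optimal arms and binding constraints. Up to an absolute constant, our i.i.d. bound with $\beta=m$ is never larger than their first term. Flajolet and Jaillet (2015) are inverse linear in their own gap, but their constant is exponential and they need a non-degeneracy parameter as input.

Proposition 6 also covers degenerate instances and small budgets. For $\beta=2$ and $D=0$, the regret is always $\tilde O((\mathrm{OPT}_{\rm LP}+B)\sqrt{m/B})+O((1+V)C)$. If $m,d,V,1/\gamma$ and $C$ are bounded, it is $O(\log T\cdot\log(2T/B))$ even when $B=o(T)$.

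Standard arguments show that both main terms are necessary. Liu et al. (2022) prove a bound related to part (b) for a dynamic benchmark.

**Proposition 7.** Let $d=1$, $m\ge3$, $b\le1/8$ and $0<\epsilon\le1/8$, and let $B\ge2$ be an integer. For every algorithm:

(a) some i.i.d. instance with $\gamma\ge\epsilon/2$ has $\mathrm{Regret}\ge\frac{m-2}{48b\epsilon}\log\frac{\epsilon^2B}{8m}-\frac1b$;

(b) for each $C\le B/4$, some environment with $D=0$ and $\gamma\ge1/16$ has $\mathrm{Regret}\ge\frac C{16b}-\frac1b$.

So for fixed $d$ and large $T$, the choice $\beta=m$ gives the gap term its optimal order $m\log T/(b\gamma)$. The choice $\beta=2$ attains the optimal $C/b$ and loses a factor $\log m$ in the gap term.

## 6 Conclusion

Logarithmic regret for BwK does not require fixed means. Sparse audits with backtracking preserve it under corruption, seasonality and Markov dependence, without knowledge of their size. We have not optimized the absolute constants, and we do not claim that the dependence on $D$ or the term $\Lambda\log(2/b)$ is tight. It also remains open whether one algorithm can match both parts of Proposition 7 up to absolute constants.

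## Appendix A. Proofs for Section 3

Let $\tau$ be the first round in which a budget is exceeded, or $T$ if there is none.

### A1 Proof of Lemma 1

Identity (2) follows by expanding $\ell_P$ and using $\bar y+\|y\|_1=V_P$. Since $\ell_P\ge0$ and $\|y\|_1\le V_P$, it gives the first inequality. That inequality and $P_0x\ge0$ give the second. The third follows from $\ell_P\le V_P-P_0x+V_P\rho_P$. The fourth follows from the first and $s\ge0$.

In an i.i.d. instance, dual feasibility and optional stopping bound the reward of any policy by

$$b\,\mathbb E\sum_{t\le\tau}(\bar y+y^\top X_{t,+})\le\bar yB+\|y\|_1(B+1)\le VB+V.\qquad\square$$

### A2 Proof of Proposition 1

Let $(t_0,t_1]$ be the block containing $\tau$. If resource $j$ is exceeded, then $Y_{t_1,j}>T-t_1$, so $T-t_1\le2\Xi$. Otherwise $t_1=T$. In both cases

$$T-\tau\le T-t_0\le2(T-t_1)+1\le5\Xi.$$

Each coordinate of $Y$ falls by at most one per round. Hence $Y_{\tau,j}\ge Y_{t_0,j}-5\Xi\ge-9\Xi$ for all $j$.

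Put $\Gamma=\sum_{t\le\tau}(X_t-Mx_t)$. Summing (2) for $M$ gives

$$\sum_{t\le\tau}X_{t,0}=V\tau-\sum_{t\le\tau}\ell_M(z_t)+y^\top(Y_\tau-\Gamma_+)+\Gamma_0\ge VT-\sum_t\ell_M(z_t)-14V\Xi+\Gamma_0-y^\top\Gamma_+.$$

By optional stopping, $b\,\mathbb E\Gamma=\mathbb E\sum_{t\le\tau}(\alpha_t+\xi_t)x_t$. The $\alpha$ part has norm at most $C$. The $\xi$ part is a sum over all whole blocks begun by round $\tau$, minus a sum over $(\tau,t_1]$. Each piece has conditional mean of norm at most $D$ at its starting time. Thus $b\|\mathbb E\Gamma\|\le C+D(\mathbb EJ+1)$.

Finally, the collected reward is at least $b\sum_{t\le\tau}X_{t,0}-1$. $\square$

### A3 Proof of Proposition 2

(a) The minimum defining $\gamma_k$ is attained, since $g_P\ge\rho_P$ is coercive in $s$. So $k\in S(P)$ exactly when $z_k>0$ at every optimum. By (2), $\ell_P$ vanishes at an optimum, which proves the first claim.

The feasible set is a polytope. Each vertex has at most $d+1$ positive coordinates, whose columns are linearly independent. If $\gamma(P)>0$, every optimal vertex therefore has support $S(P)$ of size $d+1$. This makes the optimum unique and non-degenerate. The converse is immediate.

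Uniqueness forces $V_P>0$, since otherwise all feasible plans would be optimal. So $S(P)$ contains a non-idle arm $k$, and the plan that always idles, with $s=\mathbf 1$, shows $\gamma_k(P)\le1$.

(b) Move along the segment from $0$ to $u$. As long as $z(u')$ is nonnegative, $\ell_P(z(u'))=0$, so (2) gives $g_P(z(u'))\le3\|u'\|<\gamma(P)$. Hence no coordinate in $S(P)$ can reach zero.

(c) Fix $k\in S(M)$. The definition of $\delta$ says the following about feasible plans $z'$. If $k$ is a non-idle arm, then $M_0x'\le V-\delta/b$ whenever $z'_k=0$. If $k$ is a slack or the idle arm, then $M_0x'-z'_k\le V-\delta/b$.

Take any plan with $z_k=0$ and write $\rho=\rho_M(z)$. Add weight $\rho$ to its idle arm and divide by $1+\rho$ to obtain a distribution $x'$. Then $s'=\mathbf 1-M_+x'\ge0$, so $z'=(x',s')$ is feasible. We have $z'_k=0$ in the first case and $z'_k\le2\rho$ in the second. Therefore

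$$M_0x=(1+\rho)M_0x'\le V-\delta/b+(2+V)\rho.$$

This gives $g_M(z)\ge\delta/(b(1+V))$. Also $b(1+V)\le2$. $\square$

### A4 Proof of Lemma 2

Write $e=e(P)$ and $h=e+g_P(z)/20$. Then $|\rho_M-\rho_P|\le h$ and $|(M_0-P_0)x|\le(1+V_P)h$.

Suppose $e\ge1/10$. Lemma 1 gives $g_M\le10e+2(g_P+h)$ and $g_P\le10e+2(g_M+h)$. Both claims follow by rearranging.

Suppose $e<1/10$. At an optimum of $P$, Lemma 1 gives $V_P-(1+V_P)e\le V(1+e)$. At an optimum of $M$ we have $g_P\le\frac{V_P-V}{1+V_P}+3h$, and so $\frac{V-V_P}{1+V_P}\le3e$. Together these give $|V-V_P|\le3e(1+V_P)$. Hence $\mu=(1+V)/(1+V_P)$ lies in $[0.7,1.3]$. Define

$$\tilde g=\frac{V-M_0x}{1+V_P}+2\rho_M=\mu g_M+2(1-\mu)\rho_M.$$

Since $0\le\rho_M\le g_M$, we have $0.7g_M\le\tilde g\le1.3g_M$. Also $|\tilde g-g_P|\le3e+3h=6e+0.15g_P$. Both claims follow. $\square$

### A5 Proof of Lemma 3

A minimizer exists by coercivity, and it has $w>0$. Optimality in the direction $z-\omega$ and convexity of $g_P$ give

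$$g_P(z)-g_P(\omega)\ge\frac\varepsilon m\sum_i\frac{x_i}{w_i}-\varepsilon.$$

Take $z$ optimal for the first claim, and use $g_P(\omega)\ge0$ for the second. $\square$

### A6 Proof of Lemma 4

Let $Z_t\in[0,1/b]$ be adapted with conditional means $a_t$, and let $0<\kappa\le1$. We have $e^v\le1+v+v^2$ for $|v|\le1$, and the conditional variance of $Z_t$ is at most $a_t/b$. So, given the past of the block,

$$\mathbb E\exp\Big(\kappa b\Big[\pm\sum_{t\in I}(Z_t-a_t)-\kappa\sum_{t\in I}a_t\Big]\Big)\le1.\tag{7}$$

Apply this to the summands of (3), for which $a_t=qw_iM_{t,ji}$, with $\kappa=\kappa(\varepsilon)$. Let $q\lambda=kn(\varepsilon)$. By Markov's inequality, except with probability $2m(d+1)e^{-kL}$, all entries satisfy

$$|Q_{ji}-\bar M_{I,ji}|\le\kappa\bar M_{I,ji}+\frac{kL}{b\kappa q\lambda w_i}\le\kappa\bar M_{I,ji}+\frac{\theta\varepsilon}{mw_i}.$$

Truncation at $1/b$ only reduces the error. Taking $k=1$ and $k=H$ gives the two probability bounds.

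On a typical block, multiply by $x_i$, sum over $i$ and apply Lemma 3:

$$|(Q-M)x|_R\le\kappa|Mx|_R+\theta(\varepsilon+g_P(z))+2\|\bar M_I-M\|.$$

Lemma 1 and the definition of $e(R)$ give $|Mx|_R\le1+2g_R(z)+e(R)$. Since $\kappa\le\theta\varepsilon$ and $\kappa\le\theta$, inequality (4) follows. $\square$

## Appendix B. Disturbances and Phase I

### B1 Proof of Lemma 5

We use a consequence of Jensen's inequality. If $a>0$ and $\mathbb Ee^{aZ_k}\le1$ for $k=1,\dots,n$, then $\mathbb E\max_kZ_k^+\le\log(n+1)/a$. Expectations about a single block are conditional on its past.

By (7), $\mathbb E\nu_I\le L/(b\kappa(\varepsilon_r))$. Since $\log T\le H\log\beta\le mH$, the $O(\log T)$ blocks of stage $r$ contribute $O(W_r)$. This proves the second claim.

For the first claim, we show that for $0<\epsilon\le1$,

$$\mathbb E\Big(\Big\|\sum_{t\in I}\xi_t\Big\|-\epsilon\lambda\Big)^+\le\frac{10DL}\epsilon.\tag{8}$$

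If $D=0$, then $\xi_t=0$. If $\lambda<D$, the norm is at most $D$. Otherwise cut $I$ into at most $2\lambda/D$ pieces of length at most $D$.

Fix one entry $Z$ of the sum and take its Doob martingale along the ends of the pieces. By Assumption 1(b), it starts at a value $Z^0$ with $|Z^0|\le D$, and its increments are bounded by $3D$. Hoeffding's lemma with $a=\epsilon/(9D)$ gives

$$\mathbb Ee^{\pm a(Z-Z^0)}\le e^{9a^2D\lambda}=e^{a\epsilon\lambda}.$$

The Jensen bound over all entries and signs now yields (8).

Apply (8) with $\epsilon=\theta b\eta_r$, divide by $b$, and sum over blocks. The $\xi_t$ contribute $O(\sum_r\pi_rG_r)$ to $\mathbb E\mathcal C$. The $\alpha_t$ contribute at most $C/b$. By Lemma 4, atypical blocks of step 1 contribute at most $1/b$. $\square$

### B2 Proof of Proposition 3

Two applications of Lemma 2 give $g_{P^{r-1}}\le9g_{P^r}+42e_r+14e_{r-1}$. If $I_r$ is typical, (4) with $R=P^r$ then gives

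$$|(P^r-M)x|_{P^r}\le11\theta g_{P^r}(z)+43\theta e_r+A,\qquad A=4\theta\eta_r+14\theta e_{r-1}+\frac{2c_{I_r}}{N_r}.$$

If $I_r$ is atypical, this still holds, because the left side is at most $1/b\le c_{I_r}/N_r$.

It follows that $e_r\le43\theta e_r+A$, so $e_r\le2A$. The left side is therefore at most $11\theta g_{P^r}(z)+2A$. By induction from $e_0\le\psi_0$, we have $e_{r-1}\le18\theta\eta_r+\psi_{r-1}$. Thus $2A\le9\theta\eta_r+\psi_r$, which proves (5).

Next, $N_1\psi_0\le2W_1$, so $N_1\psi_1\le W_1/4+4c_{I_1}$. For $r\ge2$ we have $N_r\psi_r\le\frac12N_{r-1}\psi_{r-1}+4c_{I_r}$. Summing proves the first sum bound. The second follows from the bounds on $e_r$ and $e_{r-1}$ and from $N_r\le4N_{r-1}$. $\square$

## Appendix C. Analysis of Phase II

Consider a stage $r$ that enters Phase II, and write $P=P^r$, $e=e_r$ and $f=f_r$. Lemma 2 and Proposition 2(a) give

$$\varepsilon_r\le\zeta\le\tfrac14,\qquad \eta_r\le12\zeta+14e,\qquad \zeta\le\gamma+4e.\tag{9}$$

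By (4) with $R=P$, a typical audit $I$ of length $\lambda$ therefore satisfies

$$|(Q-M)x|_P\le\theta\big(26\zeta+3g_P(z)+29e\big)+2c_I/\lambda\quad\text{for all plans }z.\tag{10}$$

### C1 Proof of Proposition 4(a)

Suppose the phase is unsafe, so that $\zeta<20e$, and suppose a typical audit passes. Add the passing condition to (10). Since $1/40+3\theta\le1/20$, the definition of $e$ gives

$$e\le\zeta/40+\theta(26\zeta+29e)+2c_I/\lambda\le0.6e+2c_I/\lambda.$$

Hence $f\lambda\le5c_I$.

Let $\lambda_k$ be the scheduled length at the $k$-th entry into the loop, or zero if there is no such entry. The closing rule uses fewer than twice the scheduled number of rounds, so $T_r\le2\sum_k\lambda_k$. Let $c^{(k)}$ be the disturbance of the $k$-th block. Since $\lceil\lambda/2\rceil\le0.6\lambda$ for $\lambda\ge N_r$,

$$f\lambda_{k+1}\le0.6f\lambda_k+\beta f\lambda_k\,1\{\text{block }k\text{ is an atypical audit}\}+5\beta c^{(k)}.$$

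This is trivial for a safe phase. Both $f$ and $\lambda_k$ are determined before block $k$, so Lemma 4 gives

$$\mathbb E[f\lambda_{k+1}]\le0.7\,\mathbb E[f\lambda_k]+5\beta\,\mathbb Ec^{(k)}.$$

Sum over $k$ and $r$. The initial terms satisfy $f\lambda_1\le N_re_r$, and Proposition 3 bounds their sum. $\square$

### C2 Proof of Proposition 4(b)

Let $r^*$ be the first $r$ with $\varepsilon_r\le\gamma'/13$. Since $\gamma'\le1$ and $\varepsilon_1\ge1/2$, we have $r^*\ge2$. For $r\le r^*$ we have $\varepsilon_r>\gamma'/26$, so $W_r\lesssim\Lambda/(b\min\{1,\varepsilon_r\})$. Therefore

$$\sum_{r\le r^*}W_r\lesssim\frac\Lambda b\Big(\frac1{\gamma'}+\log\frac2b\Big).\tag{11}$$

If $\gamma'>\gamma$, then $N_{r^*-1}\ge\Lambda/(b\gamma'^2)=T$. Stage $r^*$ never starts, and we are done.

Now let $\gamma'=\gamma$. Consider a stage $r\ge r^*$ that completes step 1, so that $\eta_r=\gamma$. Call it *quiet* if $\psi_r\le\theta\gamma$ and every Phase II block has $c_I\le\theta W_r$.

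In a quiet stage, (5) gives $e\le10\theta\gamma$. Lemma 2 then gives $\zeta\ge(\gamma-14e)/12\ge\gamma/13\ge\varepsilon_r$, so Phase II is entered. For a typical audit, (5), (10) and $\gamma\le13\zeta$ give

$$|(Q-P)x|_P\le\theta\big(183\zeta+14g_P(z)\big)\le\frac{\zeta+g_P(z)}{40}.$$

So every typical audit of a quiet stage passes.

Call the stage *unlucky* if, for some $k$, more than $k/3$ of its first $k$ audits are atypical. Given that the stage starts, Lemma 4 bounds the probability of this by $\sum_{k\ge1}2^k10^{-4k/3}\le1/9$.

If the stage is quiet and not unlucky, then $\lambda\ge N_r\beta^{k/3}$ after $k$ audits. The loop does not exit, and the closing rule applies before $H$ audits have been used. Such a stage is the last one.

If the stage is not quiet, then $\theta W_r\le N_r\psi_r+\sum_{I\text{ in stage }r}c_I$. Consequently, for $r\ge r^*$,

$$\pi_{r+1}W_{r+1}\le\frac49\pi_rW_r+\frac4\theta\,\mathbb E\Big[N_r\psi_r+\sum_{I\text{ in stage }r}c_I\Big].$$

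Sum over $r\ge r^*$, and use $\sum_rN_r\psi_r\le W_1+8\mathcal C$ together with (11). $\square$

### C3 Proof of Proposition 5

The definitions of $c_I$ and $\nu_I$, with $\|M_+x\|\le1+\rho_M(z)$, give for every block

$$\Big\|\sum_{t\in I}(X_{t,+}-M_+x)\Big\|\le\lambda\theta\big(3\eta_r+\rho_M(z)\big)+2c_I+\nu_I.\tag{12}$$

*Phase I.* It lasts at most $2N_r$ rounds, including any closing blocks. By Lemmas 2 and 3, its plan has $g_M\le3\varepsilon_r+14e_{r-1}$. By Lemma 1, (12) and Proposition 3, all Phase I blocks together have loss $O((1+V)\mathcal U)$, and the norms of their imbalances sum to $O(\mathcal U)$.

*Loss in Phase II.* Every plan used has $\rho_P\le\zeta$ and $g_P\le3\zeta$, by convexity. In an unsafe phase, Lemma 2 gives $g_M\le9\zeta+14e\le194f$. The loss is then at most $194(1+V)fT_r$.

In a safe phase, each $k\in S(P)$ satisfies $3\gamma_k(M)\ge4\zeta-14e>0$. Proposition 2(a) therefore gives $\ell_M(z(u))=0$. Also $\ell_M(\omega)\le(1+V)(3\zeta+14e)\le4(1+V)\zeta$. The loss is at most $4(1+V)Hn(\zeta)\zeta$, which is $O((1+V)W_r)$ because $\varepsilon_r\le\zeta\le1$.

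*Imbalance in Phase II.* A block's average imbalance differs from $u$ by three terms:

- The term $P_+x+s-\mathbf 1-u$ has norm at most $2q\zeta\le0.1\zeta$.
- The term $(M_+-P_+)x$ has norm at most $e+0.15\zeta$. In particular $\rho_M(z)\le2\zeta+e$.
- By (9) and (12), the average of $X_{t,+}-M_+x$ has norm at most $\theta(38\zeta+43e)+(2c_I+\nu_I)/\lambda$.

Since $e\le\zeta/20+f$, the updated value $U'$ of $U$ satisfies

$$\|U'\|\le(\|U\|-\zeta\lambda)^++\zeta\lambda/3+2f\lambda+2c_I+\nu_I.$$

Within a Phase II, each block is at least one third as long as its predecessor, including under the closing rule. By induction, after a block of length $\lambda$,

$$\|U\|\le\zeta\lambda/3+2fT_r+\sum_{I\text{ in stage }r}(2c_I+\nu_I).$$

If the loop has exited, its last block had $\lambda<2N_r$. By (9), the first term is then at most $W_r+4N_re_r$. For the phase in progress at a block end $t$, the closing rule ensures $\lambda\le T-t+1$, so the first term is at most $(T-t)/2+1$. Add the contributions of all phases, and use Proposition 3 and $\mathcal U\ge1$. $\square$

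## Appendix D. Proof of Proposition 6

The number of blocks was bounded at the start of Section 5. If $B<\Lambda$, the regret is at most $V(B+1)\le2V\Lambda$, and the claim holds. Assume $B\ge\Lambda$, and put $\Phi=\sum_r\pi_rG_r$.

The closing rule and Proposition 5 give the hypotheses of Proposition 1 with $\Xi=O(\mathcal U)$. Since $b\eta_r\le1$, we have $D\,\mathbb EJ\lesssim b\Phi$. Lemmas 1 and 5 and Proposition 4 then give

$$\mathrm{Regret}\le\mathrm{OPT}_{\rm LP}+V-\mathbb E[\text{reward}]\lesssim(1+V)\big[b\,\mathbb E\mathcal W+\beta(C+1)+\beta b\Phi\big],\tag{13}$$

$$b\,\mathbb E\mathcal W\le K\Big[\Lambda\Big(\frac1{\gamma'}+\log\frac2b\Big)+C+1+b\Phi\Big],\tag{14}$$

where $K$ is an absolute constant.

Let $G=DL\log T/(b^2\gamma')$. A geometric sum gives $\sum_{r\le r^*}G_r\lesssim G$. A stage $r>r^*$ can start only if $\gamma'=\gamma$. In that case $G_r=G$, and $\log T\le mH$ gives

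$$\frac{\beta G}{W_r}\le\frac{\beta D}b\,4^{-(r-r^*)}.$$

So $\beta G_r\le W_r/(2K)$ for all but $O(\log(2+\beta D/b))$ of these stages. Hence

$$\beta b\Phi\le O(\Lambda_D/\gamma')+\frac{b\,\mathbb E\mathcal W}{2K}.$$

Substitute this into (14) and move the term in $\mathbb E\mathcal W$ to the left. Then substitute both bounds into (13), using $\beta\le\Lambda$. $\square$

## Appendix E. Proof of Proposition 7

Let $p=4b$. Every non-idle arm $i$ earns reward $1$ and consumes a Bernoulli$(p_i)$ amount. In instance $1$, $p_1=p(1-\epsilon)$ and the other $p_i$ equal $p$. For $2\le i<m$, instance $i$ differs from instance $1$ only in having $p_i=p(1-2\epsilon)$. Arm $i$ is best in instance $i$.

Let $p_*\ge3b$ be the smallest consumption probability, so that $V=1/p_*$. Forbidding the best arm lowers $V$ by at least $\epsilon/p$. The computation in A3(c) then gives $\gamma_k\ge\epsilon/(p(1+V))\ge\epsilon/2$ for that arm. A plan that never idles has $\rho_M\ge2$. Thus $\gamma\ge\epsilon/2$.

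If the best arm is always played, the time $\sigma$ of the $(B+1)$-th unit of consumption has mean $(B+1)/p_*\le T/2$ and variance at most $(B+1)/p_*^2$. So

$$\mathbb E(\sigma-T)^+\le\frac{\operatorname{Var}\sigma}{4(T-\mathbb E\sigma)}\le\frac1{4p_*},\qquad \mathrm{OPT}\ge\mathbb E\min\{T,\sigma-1\}\ge\frac{B+1}{p_*}-\frac1b.$$

We may assume that the algorithm idles after $\tau$. Let $A_i$ be the total consumption of arm $i$, so $\sum_iA_i\le B+1$. Arm $i<m$ is played $\mathbb EA_i/p_i$ times in expectation. Hence

$$\mathrm{Regret}+\frac1b\ge\frac{B+1}{p_*}-\sum_{i<m}\frac{\mathbb EA_i}{p_i}\ge\frac\epsilon p\,\mathbb E[B+1-A_{\rm best}].\tag{15}$$

(a) Let $\mathcal R$ be the largest value of $\mathrm{Regret}+1/b$ over the instances, and put $h=\epsilon p\mathcal R/(m-2)$. By (15), some $i\in\{2,\dots,m-1\}$ has $\mathbb E_1A_i\le h/\epsilon^2$. The chain rule for relative entropy and $\mathrm{kl}(p,p(1-2\epsilon))\le11\epsilon^2p$ give $\mathrm{KL}(\mathbb P_1,\mathbb P_i)\le11h$.

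The Bretagnolle–Huber inequality (Lattimore and Szepesvári, 2020, Theorem 14.2) states that $\mathbb P_1(E^c)+\mathbb P_i(E)\ge\frac12e^{-\mathrm{KL}(\mathbb P_1,\mathbb P_i)}$ for every event $E$. Take $E=\{A_1\ge(B+1)/2\}$. Applying (15) to both instances gives $2\mathcal R\ge\frac{\epsilon B}{4p}e^{-11h}$. Therefore $e^{12h}\ge he^{11h}\ge\epsilon^2B/(8m)$, which is the claim.

(b) Take instance $1$ with $\epsilon=1/8$. In each round, independently with probability $2C/B\le1/2$, secretly exchange arms $1$ and $2$. An exchange changes the means by $p/8=b/2$, so Assumption 1 holds with this $C$ and with $D=0$.

The learner faces an i.i.d. instance whose smallest consumption probability is $p'=p_*+pC/(4B)\le p$. It earns at most $(B+1)/p'$. Thus

$$\mathrm{Regret}+\frac1b\ge(B+1)\Big(\frac1{p_*}-\frac1{p'}\Big)\ge\frac C{4p}=\frac C{16b}.\qquad\square$$
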